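\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the Minimax Lower Bounds for Curriculum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In curriculum learning (CL), a learner divides a budget of $N$ observations among related tasks. For multitask linear regression, Xu and Tewari gave the oracle lower bound $\min_t\{Q_t^2+d\sigma_t^2/N\}$, where $Q_t$ bounds the distance from task $t$ to the target and $\sigma_t^2$ is its noise variance. We prove this bound with one application of Jensen's inequality and one Gaussian integral. The proof needs no packing and no reduction to testing, and it covers every dimension and every adaptive task scheduler. It also shows that an oracle choosing among $M$ curricula after seeing the true parameters gains at most a factor $M^{2/d}$. An example attains this factor, so the printed statement needs a correction for such oracles. The same inequality gives the lower bound for unknown transfer distances.
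\end{abstract}

\section{Introduction}

A source task is useful if it is close to the target task and less noisy. \citet{xu2021statistical} made this trade-off precise for linear regression in $\R^d$. Spending all $N$ observations on task $t$ gives an excess risk of order $Q_t^2+d\sigma_t^2/N$. Their Theorem 1, the \textbf{oracle lower bound}, says that no curriculum improves on the best such choice by more than a constant factor. It is the benchmark for their results on adaptive learning and prediction gain, and it is the theorem we reprove here.

Our argument is short. We let the target parameter range over a solid cube and compare each of the resulting problems with the problem whose parameters are all zero. If an estimator is accurate throughout the cube, then under the zero problem a narrow Gaussian bump centered at the estimate must have substantial expected height at every point of the cube. Its total mass is too small for this.

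The original statement and its proof use different oracles. The proof holds the sample sizes fixed while the parameters vary, and for that oracle we obtain the bound with no restriction on the dimension, the budget or the number of tasks. The printed definition lets the sample sizes depend on the true parameters, and for that oracle the bound is false in general. Our Theorem~\ref{thm:oracle} treats both with one proof, and Proposition~\ref{prop:leak} shows that its correction factor is needed. We also derive Theorem 2 of \citet{xu2021statistical}. We do not treat their structured setting.

\section{Background}

We review earlier proofs of bounds of this type and the origin of the tool that we use.

\paragraph{Lower bounds for transfer.}
\citet{kalan2020minimax} handle one source task by local packings and Fano's inequality, in three regimes of the transfer distance. \citet{xu2021statistical} extend this to many sources. They build a packing for the best task, perturb it to obtain one for the target, and compare the noise level of each nearby task with that of the best task. They then invoke Fano's inequality and the mutual information estimates of \citet{kalan2020minimax}. We keep one idea of theirs, which is to hold the distant tasks fixed so that they carry no information.

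\citet{cohen2024statistical} study CL for Gaussian means and prove finer lower bounds for adaptive learners, using packings and Fano's inequality in high dimension. They also comment on the results of \citet{xu2021statistical}, and we claim no priority for our remarks on the printed statements. The most economical related proof that we know is that of \citet[Theorem 2]{chakraborty2026cost}, for multi-source transfer with fixed sample sizes and a common noise scale. It thresholds the sources by distance and applies Assouad's lemma, which reduces estimation to $d$ binary tests whose errors must then be bounded. Our proof omits both the reduction and the testing bound.

\paragraph{Change of measure.}
Our one inequality is the easy half of the variational formula of \citet{donsker1975asymptotic}, which we prove in a line. Its use for lower bounds on risk is known; see \citet{zhang2006information} and, closest in form, \citet[Theorem 5.1]{majumdar2023fundamental}. Pairing it with a Gaussian integral is the idea behind the rate-distortion lower bound of \citet{shannon1959coding}. Volumes replace packings in \citet{duchi2013distance} and \citet{chen2016bayes}, and \citet{chen2024assouad} compare adaptive experiments with a single reference law. The expected log-likelihood ratio is computed as in bandit theory \citep[Lemma 15.1]{lattimore2020bandit}. Our contribution is the resulting proof for CL and its dependence on the oracle. None of our lower bounds relies on a result from these works.

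\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown.

\section{Unstructured Linear Regression}

This section states the model and the results. Complete proofs are in the appendices.

\subsection{Formulations}

A \textit{problem} is a tuple $\bm\theta=(\theta_1,\dots,\theta_T)$ of vectors in $\R^d$. An observation from task $t$ is a pair $(x,y)$ with
$$
y=x^\top\theta_t+\epsilon,\qquad x\sim\mathcal N(0,\Sigma_t),\quad \epsilon\sim\mathcal N(0,\sigma_t^2),
$$
where $x$ and $\epsilon$ are independent. The matrices $\Sigma_t$ and the noise levels $\sigma_t>0$ are fixed and may be known to the learner.

\begin{aspt}[Covariates]
\label{aspt:cov}
There are constants $C_0,C_1>0$ with $C_1I_d\preceq\Sigma_t\preceq C_0I_d$ for every $t\in[T]$.
\end{aspt}

\paragraph{Goal.}
Task $T$ is the target. Under square loss, an estimate $\hat\theta$ has excess risk
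\begin{equation}
G_T(\hat\theta)=(\hat\theta-\theta_T)^\top\Sigma_T(\hat\theta-\theta_T)\ \ge\ C_1\|\hat\theta-\theta_T\|^2.
\label{equ:risk}
\end{equation}

\paragraph{Transfer distance.}
A distance vector is any $\bm Q\in[0,\infty)^T$ with $Q_T=0$, the distance from the target to itself. Set
$$
\Theta(\bm Q)=\{\bm\theta:\|\theta_t-\theta_T\|\le Q_t\text{ for all }t\}.
$$
To model unknown distances, let $\tilde\Theta(\bm Q)$ be the union of these sets over all rearrangements of $Q_1,\dots,Q_{T-1}$.

\paragraph{Curricula and task schedulers.}
At step $i\in[N]$, a \textit{scheduler} $\mathcal T$ picks a task $t_i$ as a function of the past and receives a fresh observation $(x_i,y_i)$ from it. An \textit{algorithm} $\mathcal A$ maps the history $(t_i,x_i,y_i)_{i\le N}$ to an estimate $\hat\theta$. These maps are measurable and may use an independent random seed, which we count as part of the history. We write $\E_{\bm\theta,\mathcal T}$ for expectation over the history.

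A \textit{curriculum} is a vector $\bm c$ of $T$ nonnegative integers with sum $N$. We identify it with the scheduler that takes $c_t$ observations from each task $t$ in turn. The set of all curricula is $\mathcal C_N$.

\paragraph{Minimax rates.}
Suppose that an oracle sees $\bm\theta$ and picks a scheduler from a nonempty finite set $\mathcal M$. The resulting rate, and the rate with no oracle, are
\begin{align}
R(\Theta,\mathcal M)&=\inf_{\mathcal A}\ \sup_{\bm\theta\in\Theta}\ \min_{\mathcal T\in\mathcal M}\ \E_{\bm\theta,\mathcal T}\,G_T(\hat\theta),\\
\tilde R(\Theta)&=\inf_{\mathcal T}R(\Theta,\{\mathcal T\}).
\end{align}
Equations (1) and (2) of \citet{xu2021statistical} correspond to $R(\Theta,\mathcal C_N)$ and $\tilde R(\Theta)$.

\subsection{Oracle rate}

Theorem 1 of \citet{xu2021statistical} bounds the oracle rate from below by a constant multiple of $C_0\min_t\{Q_t^2+d\sigma_t^2/N\}$. We prove the following form of it.

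\begin{thm}
\label{thm:oracle}
Under Assumption~\ref{aspt:cov}, for all $d,T,N\ge1$, every distance vector $\bm Q$ and every set $\mathcal M$ of $M$ schedulers,
$$
R(\Theta(\bm Q),\mathcal M)\ \ge\ \frac{C_1}{24}\,M^{-2/d}\,\min_{t\in[T]}\Big\{Q_t^2+\frac{d\sigma_t^2}{C_0N}\Big\}.
$$
In particular, the bound with $M=1$ holds for every fixed curriculum and for $\tilde R(\Theta(\bm Q))$.
\end{thm}

\paragraph{Proof highlights.}
Call the minimum $2\rho^2$. Each task is either far, with $Q_t\ge\rho$, or noisy, with $d\sigma_t^2/(C_0N)\ge\rho^2$. We put the far tasks at $0$ and the others at a common point $u$ in a cube of diameter $2\rho$. Under any scheduler, the expected log-likelihood ratio against $u=0$ is at most $d/2$. We apply Jensen's inequality and integrate over $u$. Appendix~\ref{app:oracle} contains the whole proof.

\paragraph{Constants and tightness.}
With $C_0$ and $C_1$ regarded as constants, the case $M=1$ is the original rate. The printed prefactor $C_0$ has to be read in this way, since $C_0$ can be enlarged without changing the problem. For a matching upper bound, recall the standard consequence of the inverse Wishart mean: ordinary least squares (OLS) on $n\ge d+2$ observations from task $t$ is unbiased, with covariance
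\begin{equation}
\sigma_t^2\,\Sigma_t^{-1}/(n-d-1).
\label{equ:ols}
\end{equation}
For $n=N\ge2d+2$, its expected excess risk on the target is therefore at most $C_0\{Q_t^2+2d\sigma_t^2/(C_1N)\}$.

\paragraph{What the oracle knows.}
The case $M=1$ already allows the scheduler to be tuned to $\bm Q$, the noise levels and the covariances. Revealing the exact distances, as the strong oracle of \citet{cohen2024statistical} does, leaves the rate unchanged.

\begin{prop}
\label{prop:dist}
Suppose that the scheduler and the algorithm may depend on all the distances $\|\theta_t-\theta_{t'}\|$. Under Assumption~\ref{aspt:cov}, their worst expected excess risk over $\Theta(\bm Q)$ is at least
$\frac{C_1}{32}\min_t\{Q_t^2+d\sigma_t^2/(C_0N)\}$.
\end{prop}

An oracle that sees the parameters themselves can do more. The algorithm observes the sample sizes, so the oracle can use them to send it a message.

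\begin{prop}
\label{prop:leak}
Let $T\ge2$ and $\Sigma_t=I_d$ for all $t$. For each of the following statements there are a distance vector and noise levels with $\min_t\{Q_t^2+d\sigma_t^2/N\}=1$ for which it holds.
\begin{enumerate}
\item[(a)] Given any set $\mathcal M$ of $M$ curricula, each with $c_1\ge d+2$, we have $R(\Theta(\bm Q),\mathcal M)\le10M^{-2/d}$.
\item[(b)] Given $N\ge2d+4$, we have $R(\Theta(\bm Q),\mathcal C_N)\le10|\mathcal C_N|^{-1/d}$.
\end{enumerate}
\end{prop}

By (a), the factor $M^{-2/d}$ in Theorem~\ref{thm:oracle} cannot be improved in general. For example, with $d=1$ and $T=2$, the curricula with $3\le c_1\le N-1$ give risk at most $10/(N-3)^2$, whereas the printed lower bound is of order one. Part (b) and Theorem~\ref{thm:oracle} together settle the printed order of quantifiers for $N\ge2d+4$: the uncorrected bound holds, uniformly in the distances and noise levels, if and only if $\log|\mathcal C_N|=O(d)$.

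\subsection{Minimax rate for adaptive learning}

Now suppose that one source coincides with the target, but the learner is not told which.

\begin{thm}
\label{thm:adaptive}
Let $T\ge3$, $Q_1=0$ and $Q_2=\dots=Q_{T-1}=Q_{sub}>0$. Put $k=\min\{d,\lfloor\log_2(T-1)\rfloor\}$. Under Assumption~\ref{aspt:cov},
$$
\tilde R(\tilde\Theta(\bm Q))\ \ge\ \frac{C_1}{40}\left(\min\Big\{\frac{k\sigma_T^2}{C_0N},\,Q_{sub}^2\Big\}+\min_t\frac{d\sigma_t^2}{C_0N}\right).
$$
\end{thm}

Since $k\ge\frac12\min\{d,\log T\}$, this gives Theorem 2 of \citet{xu2021statistical} whenever $\log T=O(d)$. Their statement has $\log T$ in place of $k$ and no such condition, while their proof assumes $T-1\le d\log2$. A condition is necessary: by \eqref{equ:ols}, OLS on the target alone has expected excess risk $d\sigma_T^2/(N-d-1)$, however large $T$ is.

\paragraph{Proof highlights.}
We place the sources on the vertices of a $k$-dimensional cube and let the target be any vertex. The argument for Theorem~\ref{thm:oracle} then applies, with a sum over the vertices in place of the integral. See Appendix~\ref{app:adaptive}.

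\section{Discussion}

Both lower bounds follow from comparing a family of problems with one reference problem. Adaptive scheduling needs no separate argument, because the scheduler cancels from the likelihood ratio. An oracle needs only a sum over its choices. That sum measures how much the oracle can communicate through the curriculum, which suggests defining oracle benchmarks for CL through the transfer distances, as in Proposition~\ref{prop:dist}. We have not determined $R(\Theta(\bm Q),\mathcal C_N)$ for each individual choice of distances and noise levels when $\log|\mathcal C_N|$ is much larger than $d$.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:oracle}}
\label{app:oracle}

For two problems $\bm\theta$ and $\bm\theta'$, put
$$
K(\bm\theta,\bm\theta')=\frac{C_0N}{2}\max_t\frac{\|\theta_t-\theta_t'\|^2}{\sigma_t^2}.
$$

\begin{lem}
\label{lem:change}
For every scheduler $\mathcal T$ and every function $Z\ge0$ of the history with $\E_{\bm\theta,\mathcal T}Z<\infty$,
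$$
\E_{\bm\theta',\mathcal T}\,e^{-Z}\ \ge\ \exp\big(-\E_{\bm\theta,\mathcal T}Z-K(\bm\theta,\bm\theta')\big).
$$
\end{lem}

\begin{proof}
Only the conditional laws of the responses depend on the problem. With $v_t=\theta_t-\theta'_t$ and $\epsilon_i=y_i-x_i^\top\theta_{t_i}$, the log-likelihood ratio of $\bm\theta$ to $\bm\theta'$ is thus
$$
\ell=\sum_{i=1}^N\frac{(\epsilon_i+x_i^\top v_{t_i})^2-\epsilon_i^2}{2\sigma_{t_i}^2}.
$$
Under $\bm\theta$ and given $t_i=t$, the $i$-th term has mean $v_t^\top\Sigma_tv_t/(2\sigma_t^2)$. Hence $\E_{\bm\theta,\mathcal T}\,\ell\le K(\bm\theta,\bm\theta')$. Now apply Jensen's inequality to $\E_{\bm\theta',\mathcal T}\,e^{-Z}=\E_{\bm\theta,\mathcal T}\,e^{-Z-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Define $\rho>0$ by $2\rho^2=\min_t\{Q_t^2+d\sigma_t^2/(C_0N)\}$. For $u$ in the cube $U=[-\rho/\sqrt d,\rho/\sqrt d]^d$, define the problem $\bm\theta^u$ by
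\begin{equation}
\theta^u_t=\begin{cases}u&\text{if }Q_t<\rho,\\ 0&\text{if }Q_t\ge\rho.\end{cases}
\label{equ:family}
\end{equation}
Its target parameter is $u$ and $\|u\|\le\rho$, so $\bm\theta^u\in\Theta(\bm Q)$. If $Q_t<\rho$, then $d\sigma_t^2/(C_0N)\ge\rho^2$. Therefore
\begin{equation}
K(\bm\theta^u,\bm 0)\le\frac{d\|u\|^2}{2\rho^2}\le\frac d2.
\label{equ:K}
\end{equation}

Fix an algorithm, and let $s\in(0,\infty)$ be any number such that
$$
\min_{\mathcal T\in\mathcal M}\E_{\bm\theta^u,\mathcal T}\|\hat\theta-u\|^2\le s\quad\text{for all }u\in U.
$$
If there is none, the risk is infinite. For each $u$, apply Lemma~\ref{lem:change} to a minimizing scheduler with $\bm\theta'=\bm0$ and $Z=d\|\hat\theta-u\|^2/(2s)$. Adding the nonnegative terms of the other schedulers gives
$$
e^{-d}\ \le\ \sum_{\mathcal T\in\mathcal M}\E_{\bm 0,\mathcal T}\exp\Big(-\frac{d\|\hat\theta-u\|^2}{2s}\Big).
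$$
The laws on the right do not depend on $u$. Integrate over $u\in U$, exchange the integral with the expectations by Tonelli's theorem, and enlarge its domain on the right to $\R^d$:
$$
e^{-d}\Big(\frac{4\rho^2}{d}\Big)^{d/2}\ \le\ M\Big(\frac{2\pi s}{d}\Big)^{d/2}.
$$
Thus $s\ge2\rho^2M^{-2/d}/(\pi e^2)$. Since $\pi e^2<24$, the theorem follows from \eqref{equ:risk}.
\end{proof}

\section{Proof of Theorem \ref{thm:adaptive}}
\label{app:adaptive}

We first record the same argument with a sum in place of the integral.

\begin{lem}
\label{lem:vertices}
Let $k\in[d]$, $a>0$ and $V=\{-a,a\}^k\times\{0\}^{d-k}$. For each $u\in V$, let $\bm\theta^u$ be a problem with target parameter $u$. Suppose that one problem $\bm\theta'$ satisfies $K(\bm\theta^u,\bm\theta')\le k/8$ for all $u\in V$. Then for every scheduler and algorithm,
$$
s:=\max_{u\in V}\E_{\bm\theta^u,\mathcal T}\|\hat\theta-u\|^2\ \ge\ ka^2/4.
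$$
\end{lem}

\begin{proof}
We may assume $s<\infty$. Every real number is at distance at least $a$ from one of $\pm a$. Factoring over the coordinates gives $\sum_{u\in V}e^{-\|z-u\|^2/a^2}\le(1+e^{-1})^k$ for all $z\in\R^d$. Apply Lemma~\ref{lem:change} with $Z=\|\hat\theta-u\|^2/a^2$ and sum over $u\in V$:
$$
2^k\exp(-s/a^2-k/8)\le(1+e^{-1})^k.
$$
The claim follows because $\log\big(2/(1+e^{-1})\big)>3/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Write $\tilde R=\tilde R(\tilde\Theta(\bm Q))$ and
$$
A=\min\Big\{\frac{k\sigma_T^2}{C_0N},\,Q_{sub}^2\Big\},\qquad B=\min_t\frac{d\sigma_t^2}{C_0N},\qquad a^2=\frac{A}{4k}.
$$
Since $2^k\le T-1$, we can fix the source parameters in $V$ so that every vertex is used. Let $\bm\theta^u$ have these sources and target $u\in V$. One source equals $u$, and all are within $2a\sqrt k\le Q_{sub}$ of it. Hence $\bm\theta^u\in\tilde\Theta(\bm Q)$.

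Let $\bm\theta'$ have the same sources and target $0$. Then
$$
K(\bm\theta^u,\bm\theta')=\frac{C_0Nka^2}{2\sigma_T^2}\le\frac k8,
$$
so Lemma~\ref{lem:vertices} and \eqref{equ:risk} give $16\tilde R\ge C_1A$. Also $\Theta(\bm0)\subseteq\tilde\Theta(\bm Q)$, so Theorem~\ref{thm:oracle} with $M=1$ gives $24\tilde R\ge C_1B$. Add the two inequalities.
\end{proof}

\section{Proof of Proposition \ref{prop:dist}}

\begin{proof}
Use the problems \eqref{equ:family} with $u\in\{-a,a\}^d$ and $a=\rho/(2\sqrt d)$. Each distance $\|\theta^u_t-\theta^u_{t'}\|$ is $0$ or $\rho/2$ and does not depend on $u$. The same scheduler and algorithm are therefore used on all these problems. By \eqref{equ:K}, $K(\bm\theta^u,\bm0)\le d/8$. Lemma~\ref{lem:vertices} with $k=d$ gives a mean squared error of at least $da^2/4=2\rho^2/32$ on one of them, and \eqref{equ:risk} completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:leak}}

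\begin{proof}
(a) Take $Q_t=1$ for $t<T$, $\sigma_1^2=M^{-2/d}/d$, and $\sigma_t^2=N/d$ for $t\ge2$. Then $\min_t\{Q_t^2+d\sigma_t^2/N\}=1$, attained at $t=T$.

Let $r=3M^{-1/d}$. The unit ball can be covered by at most $M$ closed balls of radius $r$. For $r\ge1$, one ball suffices. For $r<1$, take as centers a maximal $r$-separated subset of the unit ball. The open balls of radius $r/2$ about these points are disjoint and lie in the ball of radius $1+r/2$, so there are at most $(1+2/r)^d\le(3/r)^d=M$ of them. Label the centers as $z_{\bm c}$ for $\bm c\in\mathcal M$, with repetitions if needed.

The algorithm reads $\bm c$ from the sizes of its datasets, computes the OLS estimate $\hat\theta_1$ from task 1, and returns $\hat\theta_1+z_{\bm c}$. Given $\bm\theta\in\Theta(\bm Q)$, the oracle picks $\bm c$ with $\|\theta_T-\theta_1-z_{\bm c}\|\le r$. By unbiasedness and \eqref{equ:ols}, the expected excess risk is at most
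$$
r^2+\frac{d\sigma_1^2}{c_1-d-1}\le10M^{-2/d}.
$$

(b) Let $\mathcal M=\{\bm c\in\mathcal C_N:c_1\ge d+2\}$ and $n=N-d-2$, so that $M=|\mathcal C_n|$ and $N\le2n$. Every element of $\mathcal C_{2n}$ is a sum of two elements of $\mathcal C_n$. Hence $|\mathcal C_N|\le|\mathcal C_{2n}|\le M^2$. For the instance in (a),
$$
R(\Theta(\bm Q),\mathcal C_N)\le R(\Theta(\bm Q),\mathcal M)\le10M^{-2/d}\le10|\mathcal C_N|^{-1/d},
$$
as claimed.
\end{proof}

\end{document}
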